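\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\comb}{\mathsf{C}}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\E}{E}

\title{Local Decoding for Systems With Arbitrary Constraints:
The Exponent of the Worst-Case Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code for a constrained system is $m$-local if each message bit can be
recovered from at most $m$ symbols of the error-free codeword. It is shown that
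every binary constraint of capacity $h(p)$, $0<p<1/2$, regular or not, has
$m$-local codes with linear decoders whose rate is within $O((1-2p)^{2m})$ of
capacity. Conversely, for each $m$ there is a constraint of this capacity on
which all $m$-local codes, even with nonlinear and adaptive decoders, lose
$\Omega((1-2p)^{2m}/m)$. An exponentially small gap is also obtained for every
discrete noiseless channel with a finite alphabet and positive symbol weights,
with decoders in which one wrong symbol affects at most $m$ message bits. The
codes are shown to exist; efficient encoding is not claimed.
\end{abstract}

\section{INTRODUCTION}
A constrained system admits only some of the sequences over its alphabet, and a
code for the system represents arbitrary messages by admissible sequences. The
best possible rate is the combinatorial capacity. It is reached by numbering
the admissible sequences, but then each message bit may depend on the whole
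codeword. In a storage system, one wants to retrieve a bit by reading few
symbols, and one wants a wrong symbol to spoil few bits. This raises the
question of how much rate such a decoder costs when nothing is assumed about
the constraint.

\emph{Previous work:} Shannon~\cite{Shannon} modelled constrained systems as
\emph{discrete noiseless channels} (DNCs). For regular constraints, he
identified the combinatorial capacity with the maximum entropy rate of an input
source, see also \cite{KMR}. B\"ocherer, da Rocha, Pimentel and
Mathar~\cite{BRPM} removed regularity from this identity by representing the
channel as a tree and optimizing the input distribution at each depth. They
noted that their argument does not tell what capacity achieving inputs look
like. For regular constraints much more is known, since state splitting gives
sliding-block decoders at all rational rates below capacity \cite{ACH,KM,MRS}.
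This method needs a finite graph.

Several tools apply to an arbitrary set of binary words of length $n$. The
Sauer--Shelah lemma \cite{Sauer,Shelah} gives decoders that read one symbol per
bit, but they may lose half of the capacity or more. Dense linear maps lose
only $O(\log n)$ bits \cite{CF,ADMPT}. Bogdanov and Guo~\cite{BG} extract
nearly all the entropy of an arbitrary source by sparse matrices. At constant
rates their rows have weight of order $\log n$, and they prove matching lower
bounds for strong extractor families. Achlioptas and
Theodoropoulos~\cite{AT} hash arbitrary sets by low-density parity-check (LDPC)
matrices in order to count them. These two works bound collision probabilities,
whereas a decoder has to produce \emph{every} message. For memoryless models,
sparse graph codes attain the rate-distortion bound \cite{WM}, and checks of
weight $\Omega(\log(1/\epsilon))$ are needed to come within $\epsilon$ of the
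capacity of a noisy symmetric channel \cite{Gallager,SU}.

\emph{Contributions:} Let $\Delta_m(C)$ be the largest loss of rate, over all
binary constraints of capacity $C$, that is caused by allowing the decoder only
$m$ reads per message bit. Let $h$ be the binary entropy function. For
$C=h(p)$ with $0<p<1/2$, we prove
\begin{align}
\frac{C}{200m}(1-2p)^{2m}\leq\Delta_m(C)\leq K(1-2p)^{2m}\label{eq:intro}
\end{align}
where $K$ depends only on $C$. The upper bound is achieved by parity checks.
The lower bound holds for all decoders, and the constraint that attains it
depends on $m$. For $C=1$, five reads give a gap of zero. In combinatorial
terms, \eqref{eq:intro} is a Sauer--Shelah lemma in which coordinates are
replaced by sums of boundedly many coordinates, and in which almost nothing of
the logarithm of the size of the set is lost. To our knowledge, an
exponentially small gap was not known for arbitrary constraints.

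With a smaller exponent, we also bound the error propagation, and we cover all
DNCs with finite alphabets and positive real symbol weights. Our decoders
depend on the constraint and on the codeword length, and the positions they
read need not be adjacent. We make no claim on the complexity of finding the
codes or of encoding.

Section~\ref{sec:dnc} fixes the channel model. Section~\ref{sec:local} defines
local decoders and develops the two steps of our construction.
Section~\ref{sec:problem} states the problem and gives two examples. We prove
\eqref{eq:intro} in Section~\ref{sec:main} and treat error propagation and
general weights in Section~\ref{sec:general}.

\section{DISCRETE NOISELESS CHANNELS}\label{sec:dnc}
\subsection{Definitions and Notation}
We use the general DNCs of \cite{BRPM} over finite alphabets. The logarithm
$\log$ and all entropies are to base two.

\begin{definition}
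A DNC $\mathcal A=(A,\omega)$ is an infinite set $A$ of strings over a finite
alphabet $\Sigma$, together with symbol weights
$\omega\colon\Sigma\to(0,\infty)$. The weight of a string is the sum of the
weights of its symbols. The DNC is \emph{binary} if $\Sigma=\F$ and both
symbols have weight one.
\end{definition}

No further condition is placed on $A$. Let $\nu_1<\nu_2<\dotsb$ be the weights
that occur in $A$, and let $A_\nu$ be the set of strings in $A$ of weight
$\nu$. The \emph{combinatorial capacity} is
\begin{align}
\comb=\limsup_{i\to\infty}\frac{\log|A_{\nu_i}|}{\nu_i}.
\end{align}

We write $|x|$ for the Hamming weight of a binary word and $x_S$ for its
restriction to a set $S$ of coordinates. The \emph{density} of
$B\subseteq\F^r$ is $\mu(B)=2^{-r}|B|$. If $Y,Y'$ are independent and
identically distributed (i.i.d.) with values in $B$, the Cauchy--Schwarz
inequality gives
\begin{align}
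1/\mu(B)\leq 2^r\Pr[Y=Y'].\label{eq:collision}
\end{align}
For $0\leq u\leq1$, define
\begin{align}
\phi(u)=h\Bigl(\frac{1-\sqrt u}{2}\Bigr)
=1-\frac{1}{\ln2}\sum_{j=1}^\infty\frac{u^j}{2j(2j-1)}.\label{eq:phi}
\end{align}
A bit $U$ with $\E(-1)^U=b$ has entropy $\phi(b^2)$. The function $\phi$ is
concave, and its slope is at most $-1/(2\ln2)$. We denote its inverse by
$\theta(\cdot)$, so that
\begin{align}
\theta(h(p))=(1-2p)^2.
\end{align}
The inverse is decreasing and has Lipschitz constant $2\ln2$.

\subsection{Known Inequalities}
Besides standard information inequalities \cite{CT}, we use three results. A
set $U\subseteq\F^\tau$ \emph{shatters} a set $S$ of coordinates if
$\{u_S:u\in U\}=\F^S$.

\emph{Sauer--Shelah lemma} \cite{Sauer,Shelah}: If $0<\alpha\leq1/2$ and
$|U|>2^{h(\alpha)\tau}$, then $U$ shatters a set of more than $\alpha\tau$
coordinates.

\emph{Hypercontractivity} \cite[Ch.~9, 10]{OD}: Let $Y$ be uniform on $\F^r$.
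Let $N$ be independent of $Y$, with i.i.d.\ coordinates satisfying
$\E(-1)^{N_i}=\beta\in[0,1]$. Then all real functions $g,g'$ satisfy
\begin{align}
\E[g(Y)g'(Y+N)]\leq\|g\|_{1+\beta}\|g'\|_{1+\beta}\label{eq:hyper}
\end{align}
where the norms refer to the uniform distribution.

\emph{Reverse hypercontractivity} \cite{MOS}: Let $\pi$ be a product
distribution on $\F^n$ and $0<\sigma<1$. Let $\mathcal S$ be the Markov
operator that resamples each coordinate from its marginal, independently with
probability $\sigma$. Then every $g\geq0$ satisfies
\begin{align}
\E_\pi\log\mathcal Sg\geq\sigma^{-1}\log\E_\pi g^\sigma.\label{eq:reverse}
\end{align}

\section{LOCAL DECODERS FOR DNCs}\label{sec:local}
We first describe codes as surjective maps. We then construct a sparse matrix
under which a given set has a large image, and we show that four more entries
per row can make such a matrix surjective on the set.

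\subsection{Representing Codes by Surjections}
\begin{definition}
A map $f\colon\Sigma^n\to\F^r$ is \emph{$m$-local} if each output bit is
computed by a decision tree that reads at most $m$ input symbols. An
\emph{$m$-local code} with $r$ message bits for a set $V\subseteq\Sigma^n$ is
an $m$-local map $f$ with $f(V)=\F^r$.
\end{definition}
The map $f$ is the decoder, and the encoder assigns to each message one of its
preimages in $V$. We allow $r=0$. If $\Sigma=\F$ and $f(x)=\mM x$ for a matrix
$\mM$ whose rows have weight at most $m$, we call the decoder \emph{linear}.

\subsection{Sparse Matrices With Large Images}
The constant $\theta$ enters through the following bound on the distances
within an arbitrary set. Sharp bounds of this kind are due to Kirshner and
Samorodnitsky \cite[Theorem~1.6]{KS}. The form we need has a short proof. We
write $u_+=\max(u,0)$.

\begin{lemma}\label{lem:overlap}
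Let $V\subseteq\F^n$ with $|V|=2^{Rn}$, and let $X,X'$ be independent and
uniform on $V$. For $0\leq w\leq n$ and $q=1-2w/n$,
\begin{align}
\Pr[\,|X+X'|=w\,]\leq2^{-n(|q|-\theta(R))_+^2/4}.
\end{align}
\end{lemma}
\begin{proof}
Suppose the probability equals $2^{-\gamma n}$. We may assume $\gamma\leq1$.
Let $(U,U')$ be uniform on the pairs of $V^2$ at distance $w$, let $J$ be an
independent uniform index, and put $W=(J,U_{<J},U'_{<J})$. By the chain rule
and symmetry,
\begin{align}
\ent(U_J,U'_J|W)&=2R-\gamma,\\
\ent(U_J|W)=\ent(U'_J|W)&\leq R.
\end{align}
Hence $I(U_J;U'_J|W)\leq\gamma$ and $\ent(U_J|W)\geq R-\gamma/2$.

Let $b$ and $b'$ be the conditional means of $(-1)^{U_J}$ and $(-1)^{U'_J}$
given $W$. Concavity gives $\phi(\E b^2)\geq R-\gamma/2$, and therefore
$\E b^2\leq\theta(R)+\gamma\ln2$. The same holds for $b'$. Since
$q=\E(-1)^{U_J+U'_J}$, Pinsker's inequality gives
$|q-\E bb'|\leq\sqrt{2\gamma\ln2}$. Together,
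\begin{align*}
|q|\leq\theta(R)+\gamma\ln2+\sqrt{2\gamma\ln2}\leq\theta(R)+2\sqrt\gamma,
\end{align*}
which is the claim.
\end{proof}

We use Gallager's ensemble \cite{Gallager}. Let $d$ be an even divisor of $n$.
A \emph{layer} consists of the $n/d$ indicator vectors of the cells of a
uniformly random ordered partition of the coordinates into cells of size $d$.
For $r\leq n$, we stack $d$ independent layers and let $\mM_0$ consist of the
first $r$ rows. All rows and columns of $\mM_0$ have weight at most $d$.

\begin{lemma}\label{lem:hash}
For $0<R_0<R_1<1$ there is a $d_0$ with the following property. If $d\geq d_0$
is an even divisor of $n$, if $R=r/n\in[R_0,R_1]$, and if $V\subseteq\F^n$ has
at least $2^r$ elements, then
\begin{align}
\E\bigl[1/\mu(\mM_0V)\bigr]\leq(n+1)^{d+1}\,2^{4\theta(R)^dn}.
\end{align}
\end{lemma}
\begin{proof}
We may assume $|V|=2^r$. Write $\theta=\theta(R)$, and let $P_w$ be the
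probability that $\mM_0$ annihilates a given word of weight $w$. By
\eqref{eq:collision}, the expectation is at most $\sum_{w=0}^nt_w$, where
\begin{align}
t_w=2^r\Pr[\,|X+X'|=w\,]P_w\leq\binom nwP_w.\label{eq:tw}
\end{align}
We show that $t_w\leq(n+1)^d2^{4\theta^dn}$ for each $w$.

For one layer, we may fix the partition and choose the word uniformly among
those of weight $w$. This is an i.i.d.\ Bernoulli$(w/n)$ word conditioned on an
event of probability at least $1/(n+1)$. With $q=1-2w/n$, it follows that
\begin{align}
P_w\leq(n+1)^d\Bigl(\frac{1+q^d}{2}\Bigr)^r.\label{eq:Pw}
\end{align}
Put $\delta=(1-|q|)/2$, and define $\delta_1\in(0,1/2)$ by
$h(\delta_1)=R_0/2$.

\emph{Case $\delta\geq\delta_1$.} By Lemma~\ref{lem:overlap} and
\eqref{eq:Pw}, we have $t_w\leq(n+1)^d2^{n\psi}$ with
\begin{align}
\psi=|q|^d\log e-(|q|-\theta)_+^2/4.
\end{align}
If $|q|\leq(1+1/d)\theta$, then $\psi\leq(e\log e)\theta^d\leq4\theta^d$.
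Otherwise, $\psi\leq(1-2\delta_1)^d\log e-\theta(R_1)^2/(4d^2)$, which is
negative for large $d$.

\emph{Case $1/(6d^2)\leq\delta<\delta_1$.} Here we use
\begin{align}
\frac{1+q^d}{2}\leq\frac{1+e^{-2d\delta}}{2}\leq2^{-\min(d\delta,1)/2}.
\end{align}
We have $h(\delta)\leq R_0/2$, and for large $d$ also
$h(\delta)\leq\delta\log(6ed^2)\leq R_0d\delta/2$. Since
$\binom nw\leq2^{nh(\delta)}$, the bounds \eqref{eq:tw} and \eqref{eq:Pw} give
$t_w\leq(n+1)^d$.

\emph{Case $\delta<1/(6d^2)$.} As $d$ is even, $P_w=P_{n-w}$. In bounding the
right hand side of \eqref{eq:tw} we may thus assume $w=\delta n$, and $w=0$ is
trivial. If a complete layer annihilates a word of weight $w$, then $w$ is even
and the support of the word lies in $w/2$ cells. The probability of this is at
most
\begin{align}
\binom{n/d}{w/2}\Bigl(\frac{dw}{2n}\Bigr)^w
\leq\Bigl(\frac{ed\delta}{2}\Bigr)^{w/2}.
\end{align}
For $d\geq4/R_0$ there are four complete layers. Hence
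$t_w\leq(e/\delta)^w(ed\delta/2)^{2w}=(e^3d^2\delta/4)^w\leq1$.
\end{proof}

\subsection{From Large Images to Surjections}
The image in Lemma~\ref{lem:hash} may still be an exponentially small part of
$\F^r$. We cover the whole space by translates of many such images. A related
use of a sparse linear function of a seed appears in \cite[Theorem~3]{BG}. The
second half of the next proof extends the doubling argument of
\cite{CF,ADMPT} to translates of different sets.

\begin{lemma}\label{lem:cover}
Let $k,r,\ell$ be positive integers with $2^\ell\geq2r$. For $z\in\F^{4k}$ and
$s\in\F^\ell$, let $B_{z,s}\subseteq\F^r$ have density at least $2^{-k}$. Let
$\mG$ be an $r\times4k$ matrix with independent rows, each the sum of two
independent uniformly chosen unit vectors. Let $\mL$ be an independent uniform
$r\times\ell$ matrix. Then, with probability at least $1/4$,
\begin{align}
\bigcup_{z,s}\,(B_{z,s}+\mG z+\mL s)=\F^r.\label{eq:cover}
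\end{align}
\end{lemma}
\begin{proof}
Fix $s$ and put $B_s=\bigcup_z(B_{z,s}+\mG z)$. We draw an element $Y$ of $B_s$
by choosing $z$ uniformly and then a uniform point of $B_{z,s}+\mG z$. Let $Y'$
be a second such draw, with the same $\mG$ and with index $z'$. Given $z$ and
$z'$, the word $\mG(z+z')$ has i.i.d.\ coordinates whose signs have mean
$\xi^2$, where
\begin{align}
\xi=\frac1{4k}\sum_{i=1}^{4k}(-1)^{z_i+z'_i}.
\end{align}
The indicator of $B_{z,s}$ divided by $\mu(B_{z,s})$ has $(1+\beta)$-norm at
most $2^{k\beta}$. Applying \eqref{eq:hyper} to two such functions with
$\beta=\xi^2$, and using \eqref{eq:collision}, we get
\begin{align}
\E[1/\mu(B_s)]\leq2^r\Pr[Y=Y']\leq\E2^{2k\xi^2}.
\end{align}
The variable $\zeta=\sqrt{4k}\,\xi$ satisfies $\E e^{u\zeta}\leq e^{u^2/2}$ for
all real $u$. Averaging over a centered Gaussian $u$ of variance $\ln2$ gives
\begin{align}
\E2^{2k\xi^2}=\E e^{(\ln2)\zeta^2/2}\leq(1-\ln2)^{-1/2}<2.
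\end{align}
By Jensen's inequality, the complement $D_s$ of $B_s$ satisfies
$\E\mu(D_s)\leq1/2$.

Now fix $\mG$ and put $\alpha=2^{-\ell}$. Let $v$ be the last column of $\mL$,
and replace each pair $D_{s'0},D_{s'1}$ by $D_{s'0}\cap(D_{s'1}+v)$. The
expected density of the new set is the product of the two old densities. A
product $\prod_iu_i^\alpha$ with at most $2^\ell$ factors is concave on the
nonnegative orthant. The step therefore does not increase, in expectation, the
product of the $\alpha$-th powers of all densities. After repeating it for all
columns, a single set $D=\bigcap_s(D_s+\mL s)$ remains, and
\begin{align}
\E_{\mL}\,\mu(D)^\alpha\leq\prod_s\mu(D_s)^\alpha\leq\alpha\sum_s\mu(D_s).
\end{align}
Averaging over $\mG$ gives $\E\mu(D)^\alpha\leq1/2$. If $D$ is not empty, then
$\mu(D)^\alpha\geq2^{-r\alpha}\geq1/\sqrt2$. This has probability at most
$1/\sqrt2<3/4$, and $D$ is the complement of the union in \eqref{eq:cover}.
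\end{proof}

The decoder has no seed. We therefore store $z$ and $s$ in the codeword itself,
on a small set of coordinates that the constraint leaves free.

\begin{lemma}\label{lem:onto}
Let $k,r$ be positive integers, let $V\subseteq\F^n$, and let $\mM_0$ be any
$r\times n$ matrix. Suppose that a set $S$ of at least $4k+6\sqrt r$
coordinates satisfies
\begin{align}
\mu\bigl(\mM_0\{x\in V:x_S=u\}\bigr)\geq2^{-k}\quad\text{for all }u\in\F^S.
\end{align}
Then $\mM V=\F^r$ for some matrix $\mM$ that differs from $\mM_0$ in at most
four entries of each row.
\end{lemma}
\begin{proof}
Choose an even $\ell$ with $2r\leq2^\ell<8r$, and split $s\in\F^\ell$ into
halves $s'$ and $s''$. Let $u(z,s)\in\F^S$ list the $4k$ bits of $z$, the
values of all $2^{\ell/2}$ linear forms in $s'$, and the values of all linear
forms in $s''$, followed by zeros. This fits into $S$ because
$2\sqrt{8r}<6\sqrt r$. Put
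\begin{align}
B_{z,s}=\mM_0\{x\in V:x_S=u(z,s)\}
\end{align}
and fix $\mG$ and $\mL$ for which \eqref{eq:cover} holds. Each coordinate of
$\mG z$ is the sum of at most two fixed entries of $u(z,s)$, and so is each
coordinate of $\mL s$. Add the corresponding unit vectors to the rows of
$\mM_0$. The resulting matrix satisfies $\mM x=\mM_0x+\mG z+\mL s$ whenever
$x_S=u(z,s)$, so \eqref{eq:cover} gives $\mM V=\F^r$.
\end{proof}

\section{PROBLEM STATEMENT}\label{sec:problem}
\begin{definition}
For a DNC, let $r_m(\nu)$ be the largest number of message bits of an $m$-local
code for $A_\nu\cap\Sigma^n$, maximized over $n$. The \emph{maximum $m$-local
rate} is
\begin{align}
\rate_m=\limsup_{i\to\infty}\frac{r_m(\nu_i)}{\nu_i}.
\end{align}
The \emph{worst-case gap} $\Delta_m(C)$ is the supremum of $C-\rate_m$ over all
binary DNCs with $\comb=C$.
\end{definition}

A uniform message turns a code with $r$ message bits into an input source of
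entropy $r$, and $\rate_m\leq\comb$. Our problem is to determine how fast
$\Delta_m(C)$ tends to zero. The first example settles $m=1$. The second shows
that the worst-case gap cannot decay exponentially if the decoder has to read
consecutive symbols.

\begin{example}\label{ex:one}
Let $C=h(p)$ with $0<p\leq1/2$. A binary $1$-local code with $r$ message bits
exists exactly if $r$ coordinates are shattered. The Sauer--Shelah lemma thus
gives $\rate_1\geq p$. The DNC that accepts the words with a fraction of at
most $p$ ones has capacity $h(p)$ and $\rate_1=p$. Hence
$\Delta_1(C)=h(p)-p$, and in particular $\Delta_1(1)=1/2$.
\end{example}

\begin{example}
For $x\in\F^m$, let $\lambda(x)$ be the position of the last one, with
$\lambda(0)=0$. Consider the binary DNC that accepts the words
\begin{align*}
x_10^mx_20^m\dotsm x_t0^m\quad\text{with}\quad
\textstyle\sum_i\lambda(x_i)\leq mt/2.
\end{align*}
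Each of the $(m+1)^t$ profiles $(\lambda_1,\dotsc,\lambda_t)$ belongs to at
least $2^{\sum_i\lambda_i-t}$ words. By the central limit theorem, a constant
fraction of the profiles have their sum in $[mt/2-m\sqrt t,\,mt/2]$. Therefore
\begin{align}
\comb\geq\frac14+\frac{\log(m+1)-1}{2m}.
\end{align}
Suppose that each message bit is a function of $m$ consecutive symbols. It then
depends on a single $x_i$. If $r_i\geq1$ bits depend on $x_i$, some value of
these bits requires $\lambda(x_i)\geq r_i$, because at most $2^{r_i-1}$ words
have $\lambda<r_i$. The message composed of these values shows
$\sum_ir_i\leq mt/2$. The rate is at most $1/4$, so the gap is at least of
order $(\log m)/m$.
\end{example}

\section{MAIN RESULT}\label{sec:main}
\begin{theorem}\label{theo:main}
Let $0<C<1$ and $\theta=\theta(C)$. There is a constant $K$, depending only on
$C$, such that for all $m\geq1$
\begin{align}
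\frac{C}{200m}\,\theta^m\leq\Delta_m(C)\leq K\theta^m.
\end{align}
Furthermore, $\Delta_5(1)=0$. Both upper bounds are achieved by linear
decoders.
\end{theorem}
For fixed $0<C<1$ and $\epsilon\to0$, the smallest $m$ that guarantees a gap of
at most $\epsilon$ on every binary DNC of capacity $C$ is thus
\begin{align}
\frac{\log(1/\epsilon)}{\log(1/\theta)}+O\bigl(\log\log(1/\epsilon)\bigr).
\end{align}

\subsection{The Upper Bounds}
We prove a statement about single sets. The upper bounds of
Theorem~\ref{theo:main} follow by applying it to $V=A_n$, along a sequence of
lengths with $(\log|A_n|)/n\to C$.

\begin{theorem}\label{theo:sets}
\emph{(a)} For $0<R_0<R_1<1$ there is a constant $K$ such that the following
holds for every $m\geq1$ and all $n\geq n_0(m,R_0,R_1)$. If $V\subseteq\F^n$
and $|V|=2^{Rn}$ with $R\in[R_0,R_1]$, then $\mM V=\F^r$ for some $r\times n$
matrix $\mM$ with rows of weight at most $m$ and
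\begin{align}
r\geq\bigl(R-K\theta(R)^m\bigr)n.
\end{align}

\emph{(b)} If $k\geq0$ is an integer and $V\subseteq\F^n$ has at least
$2^{n-k}$ elements, then $\mM V=\F^r$ for some matrix $\mM$ with rows of weight
at most five and $r\geq n-40k-60\sqrt n-41$.
\end{theorem}
\begin{proof}
(a) Implied constants depend only on $R_0$ and $R_1$. We may assume that $m$ is
large, since for bounded $m$ a large $K$ permits $r=0$. Let $d\in\{m-5,m-4\}$
be even. Appending fewer than $d$ zeros to all words changes $R$ by $o(1)$.
After enlarging $K$ and the interval $[R_0,R_1]$, we may thus assume that $d$
divides $n$.

Write $\theta=\theta(R)$, define $\alpha\in(0,1/2)$ by $h(\alpha)=R_0/2$, and
put
\begin{align}
k=\lceil9\theta^dn\rceil,\quad\tau=\lceil5k/\alpha\rceil,\quad
r=\lfloor Rn\rfloor-2\tau.
\end{align}
For large $n$ we have $R-r/n=O(\theta^d)=O(\theta^m)$, as required. Moreover,
$\theta(r/n)\leq\theta+O(\theta^d)$ by Lipschitz continuity. Since $d$ is
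large, this gives
\begin{align}
r/n\in[R_0/2,R_1],\qquad\theta(r/n)^d\leq2\theta^d.\label{eq:stable}
\end{align}

Let $X$ be uniform on $V$. By Han's inequality, some set $T$ of $\tau$
coordinates has $\ent(X_T)\geq R\tau$. Call $u\in\F^T$ \emph{popular} if
$\Pr[X_T=u]\geq2^{-2\tau}$, and let $U$ be the set of popular words. The other
words have total probability at most $2^{-\tau}$, so
\begin{align}
R\tau\leq1+\log|U|+\tau2^{-\tau}\leq\log|U|+2.
\end{align}
For $u\in U$, the set $V_u=\{x\in V:x_T=u\}$ has at least $2^r$ elements.

Draw $\mM_0$ from Gallager's ensemble. By Lemma~\ref{lem:hash},
\eqref{eq:stable} and Markov's inequality, each $u\in U$ satisfies
\begin{align}
1/\mu(\mM_0V_u)\leq2(n+1)^{d+1}2^{8\theta^dn}\leq2^k\label{eq:good}
\end{align}
with probability at least $1/2$, provided that $n$ is large. Fix $\mM_0$ such
that \eqref{eq:good} holds for at least half of $U$. These words number at
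least $2^{R\tau-3}>2^{h(\alpha)\tau}$. They therefore shatter a set
$S\subseteq T$ with
\begin{align}
|S|>\alpha\tau\geq5k\geq4k+6\sqrt r
\end{align}
where the last step holds for large $n$. Every word in $\F^S$ extends to a word
$u$ that satisfies \eqref{eq:good}, so Lemma~\ref{lem:onto} applies. It gives a
matrix with rows of weight at most $d+4\leq m$.

(b) Put $\tau=40(k+1)+\lceil60\sqrt n\rceil$. We may assume $\tau<n$. Let $T$
consist of the first $\tau$ coordinates, and let $\mM_0$ be the projection onto
the other $r=n-\tau$ coordinates. The average of $\mu(\mM_0V_u)$ over
$u\in\F^T$ is at least $2^{-k}$. Hence $\mu(\mM_0V_u)\geq2^{-k-1}$ for at least
$2^{\tau-k-1}\geq2^{\tau/2}$ words $u$. Since $h(1/10)<1/2$, these words
shatter more than $\tau/10\geq4(k+1)+6\sqrt r$ coordinates. Now apply
Lemma~\ref{lem:onto} with $k+1$ in place of $k$.
\end{proof}

\subsection{The Lower Bound}
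The worst constraints will be unions of Hamming balls with random centers.
Randomly shifted biased sources were used against local functions in
\cite{Viola,BG}, and bounding an entropy through the biases of single checks
goes back to \cite{Gallager}. An additional difficulty here is that the encoder
may select an exponentially small and atypical part of each ball. We handle it
by adding a little noise, following the use of reverse hypercontractivity for
converses in \cite{LHV}. The symbol $*$ denotes convolution on $\F^n$.

\begin{lemma}\label{lem:smooth}
Let $\pi$ and $\eta$ be the i.i.d.\ Bernoulli distributions on $\F^n$ with
parameters $p\in(0,1)$ and $\sigma\in(0,1/2]$. Every distribution $\rho$ on
$\F^n$ satisfies
\begin{align}
D(\pi*\eta\,\Vert\,\rho*\eta)\leq\sigma^{-1}D(\rho\Vert\pi).
\end{align}
\end{lemma}
\begin{proof}
Let $E\sim\pi$ and $N\sim\eta$ be independent, and let $\mathcal K$ be the
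conditional distribution of $E$ given $E+N$, viewed as a Markov operator. With
$g=\rho/\pi$, we have $(\rho*\eta)/(\pi*\eta)=\mathcal Kg$.

For a single coordinate, Bayes' rule gives
$\mathcal K(v,e)\geq\sigma\pi(e)$. We can thus write
$\mathcal K(v,e)=(1-\sigma)\mathcal K'(v,e)+\sigma\pi(e)$ with a Markov kernel
$\mathcal K'$ that carries $\pi*\eta$ to $\pi$. Taking products over the
coordinates gives $\mathcal K=\mathcal K'\mathcal S$, with $\mathcal S$ as in
\eqref{eq:reverse}. By Jensen's inequality, \eqref{eq:reverse}, and Jensen's
inequality again,
\begin{align*}
\E_{\pi*\eta}\log\mathcal Kg&\geq\E_\pi\log\mathcal Sg
\geq\sigma^{-1}\log\E_\rho g^{\sigma-1}\\
&\geq-\sigma^{-1}(1-\sigma)D(\rho\Vert\pi).
\end{align*}
The left hand side equals $-D(\pi*\eta\Vert\rho*\eta)$.
\end{proof}

\begin{lemma}\label{lem:balls}
Let $0<p<1/2$ and $B=\{x\in\F^n:|x|\leq pn\}$, and let $f\colon\F^n\to\F^r$ be
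$m$-local with $m\geq1$. Suppose that $|f(c+B)|\geq2^s$ for all $c$ in a set
$\Gamma$ of density at least $2^{-a}$. Then
\begin{align}
\frac r6(1-2p)^{2m}\leq r-s+4m\bigl(a+nh(p)-s\bigr).\label{eq:balls}
\end{align}
\end{lemma}
\begin{proof}
Let $Z$ be uniform on $\Gamma$. Given $Z=c$, let $X$ be uniform on a subset of
$c+B$ of size at least $2^s$ on which $f$ is injective. Put $Y=f(X)$. Let
$\rho_x$ be the distribution of $Z+X$ given $X=x$, and take $\pi$ and $\eta$ as
in Lemma~\ref{lem:smooth} with $\sigma=1/(4m)$. On $B$ we have
$\pi\geq2^{-nh(p)}$. Also
$\ent(Z|X)\geq\ent(Z,X)-n\geq s-a$. Consequently,
\begin{align}
\E D(\rho_X\Vert\pi)\leq a+nh(p)-s=:D_0.
\end{align}

Let $E\sim\pi$ and $N\sim\eta$ be independent of each other and of $(Z,X)$, and
define
\begin{align}
W=Z+N,\qquad W^*=X+E+N.
\end{align}
Since $P_{Y|Z}\leq2^{-s}$ and $Y,Z,W$ form a Markov chain, we have
$P_{Y|W}\leq2^{-s}$. We apply Lemma~\ref{lem:smooth} to each $\rho_x$, and then
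the data processing inequality and the chain rule. This gives
\begin{align}
4mD_0&\geq D(P_{XW^*}\Vert P_{XW})\geq D(P_{YW^*}\Vert P_{YW})\nonumber\\
&\geq\E\log\frac{P_{Y|W^*}(Y|W^*)}{P_{Y|W}(Y|W^*)}\nonumber\\
&\geq s-\ent(Y|W^*).\label{eq:entLower}
\end{align}

It remains to bound $\ent(Y|W^*)$ from above. The word $W^*$ is the output of a
binary symmetric channel with input $X$ and crossover probability
$(1-\lambda)/2$, where $\lambda=(1-2p)(1-2\sigma)$. The inverse of its
transition matrix has the entries
\begin{align}
Q(w,x)=\tfrac12\bigl(1+(-1)^{w+x}/\lambda\bigr),\quad w,x\in\F.
\end{align}
For the $j$-th output $f_j$ of $f$, define
\begin{align}
g_j(w)=\sum_{x\in\F^n}(-1)^{f_j(x)}\prod_{i=1}^nQ(w_i,x_i).
\end{align}
Then $\E[g_j(W^*)|X]=(-1)^{Y_j}$. We group the sum by the leaves of a decision
tree for $f_j$ that reads no coordinate twice. Unread coordinates drop out,
because $Q(w,0)+Q(w,1)=1$. At each node of the tree,
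$|Q(w,0)|+|Q(w,1)|=1/\lambda$. Hence $|g_j|\leq\lambda^{-m}$. With
$b_j=\E[(-1)^{Y_j}|W^*]$, we obtain
\begin{align}
1=\E[(-1)^{Y_j}g_j(W^*)]\leq\lambda^{-m}\E|b_j|.
\end{align}
It follows that $\E b_j^2\geq\lambda^{2m}\geq(1-2p)^{2m}/4$. By \eqref{eq:phi}
and $8\ln2<6$,
\begin{align}
\ent(Y|W^*)\leq\sum_{j=1}^r\E\phi(b_j^2)\leq r-\frac r6(1-2p)^{2m}.
\end{align}
Together with \eqref{eq:entLower}, this is \eqref{eq:balls}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:main}]
Fix $m$ and put $\kappa=C\theta^m/(100m)$. Define $p\in(0,1/2)$ by
$h(p)=C-\kappa$, so that $(1-2p)^2\geq\theta$. Let $n$ be large and let $B$ be
the ball of Lemma~\ref{lem:balls}. Choose $J=\lfloor2^{\kappa n}\rfloor$
independent uniform centers $c_1,\dotsc,c_J\in\F^n$ and put
\begin{align}
A_n=\bigcup_{i=1}^J(c_i+B).
\end{align}
We have $|A_n|\leq J|B|\leq2^{Cn}$. By inclusion and exclusion, the expectation
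of $J|B|-|A_n|$ is at most $(J|B|)^22^{-n}=o(J|B|)$. With probability tending
to one, we therefore have $|A_n|\geq J|B|/2=2^{Cn-o(n)}$.

Put $r=\lceil(C-\kappa/2)n\rceil$ and $s=r-\kappa n-1$. For an $m$-local map
$f\colon\F^n\to\F^r$, define
\begin{align}
\Gamma_f=\{c\in\F^n:|f(c+B)|\geq2^s\}.
\end{align}
This set does not depend on the centers. If its density were at least
$2^{-\kappa n}$, then Lemma~\ref{lem:balls} with $a=\kappa n$, together with
$r\geq Cn/2$, would give
\begin{align*}
\frac{C\theta^mn}{12}\leq\kappa n+1+4m\Bigl(\frac32\kappa n+1\Bigr)
\leq\frac{7C\theta^mn}{100}+5m.
\end{align*}
This is false for large $n$. The number of centers in $\Gamma_f$ is therefore
binomial with mean at most one.

Suppose that $f(A_n)=\F^r$. The balls with centers outside $\Gamma_f$ account
for at most $J2^s\leq2^{r-1}$ messages. Hence at least
$2^{r-1}/|B|\geq2^{\kappa n/2-1}$ centers lie in $\Gamma_f$. This event has
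probability at most $1/\lceil2^{\kappa n/2-1}\rceil!$. For fixed $m$, there are
only $2^{O(n\log n)}$ maps from $\F^n$ to $\F^r$ that are $m$-local. By the
union bound, with probability tending to one, none of them maps $A_n$ onto
$\F^r$. Codes with more message bits are then excluded too, since outputs can
be discarded.

For each large $n$, fix a set $A_n$ with both properties. These sets form a
binary DNC with $\comb=C$ and $\rate_m\leq C-\kappa/2$.
\end{proof}

For linear decoders, a single ball is already extremal up to a factor of order
$m$. This determines how closely sparse parity checks can approach the
sphere-covering bound.

\begin{corollary}
Let $0<p<1/2$ and $m\geq1$, and let $n$ be sufficiently large. Consider the
binary linear codes of length $n$ and covering radius at most $pn$ that are
defined by checks of weight at most $m$. Their smallest rate exceeds $1-h(p)$
by at least $h(p)(1-2p)^{2m}/(25m)$ and by at most $K(1-2p)^{2m}$, where $K$
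depends only on $p$.
\end{corollary}
\begin{proof}
Let the rows of $\mM$ be $r$ independent checks that define the code. The
covering radius is at most $pn$ exactly if $\mM B=\F^r$. The upper bound thus
follows from Theorem~\ref{theo:sets}. If $\mM B=\F^r$, then
$\mM(c+B)=\F^r$ for all $c$. Lemma~\ref{lem:balls} with $a=0$ and $s=r$ gives
$r\bigl(1+(1-2p)^{2m}/(24m)\bigr)\leq nh(p)$, which implies the lower bound.
\end{proof}

\section{ERROR PROPAGATION AND GENERAL WEIGHTS}\label{sec:general}
In Lemma~\ref{lem:onto}, a symbol in $S$ is read by many message bits. At the
price of a smaller exponent, the columns of the decoder can be made as sparse
as its rows.

\begin{theorem}\label{theo:ldpc}
Theorem~\ref{theo:sets}(a) remains true if both the rows and the columns of
$\mM$ are required to have weight at most $m$, provided that $\theta(R)^m$ is
replaced by $\theta(R)^{m/32}$.
\end{theorem}
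\begin{proof}
\emph{Step 1: One block.} Let $k\geq8$ be a power of two and $b=k^4$. We
construct a random matrix $\mP$ with $b$ columns and $b-24k^2$ rows, with row
and column weights at most $8$, that is surjective on any given set
$B\subseteq\F^b$ of density at least $2^{-k}$ with probability at least $1/4$.

Take $\mG$ and $\mL$ as in Lemma~\ref{lem:cover} with $r=b$ and
$2^\ell=16k^4$, and split $\mL$ into halves $\mL'$ and $\mL''$ of $\ell/2$
columns. The rows of $\mG$ take at most $16k^2$ values. Sort the row indices
into classes by these values, and form the sum of the unit vectors of each two
consecutive indices in a class. These sums are the rows of a matrix $\mP_1$
with $\mP_1\mG=0$. It has full row rank, at least $b-16k^2$ rows, and row and
column weights at most two.

In the same way, construct $\mP_2$ from $\mP_1\mL'$ and $\mP_3$ from
$\mP_2\mP_1\mL''$. Each of these steps loses at most $2^{\ell/2}=4k^2$ rows.
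Let $\mP$ consist of $b-24k^2$ rows of $\mP_3\mP_2\mP_1$. It has full row rank
and annihilates $\mG$ and $\mL$. If \eqref{eq:cover} holds with all
$B_{z,s}=B$, then $\mP B=\mP\F^b$, as required.

\emph{Step 2: Many blocks.} Let $B_l\subseteq(\F^b)^l$ have density at least
$2^{-l}$. We view its words as the paths of a tree with one block per branch,
and define sets $B_i\subseteq(\F^b)^i$ from the leaves to the root. Call a word
of $i-1$ blocks \emph{rich} if the blocks that extend it to a word of $B_i$
form a set of density at least $2^{-k}$. There are two cases.

If at least half of the words in $B_i$ have a rich prefix, then the rich words
have density at least $\mu(B_i)/2$. By Step~1, some realization $\mP^{(i)}$ of
$\mP$ is surjective on the extension sets of at least a quarter of them. Let
$B_{i-1}$ consist of these words, so that $\mu(B_{i-1})\geq\mu(B_i)/8$.

Otherwise, we \emph{skip} block $i$. We let $\mP^{(i)}$ have no rows, and we let
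$B_{i-1}$ consist of all prefixes of $i-1$ blocks of words in $B_i$. Counting
the prefixes that are not rich gives $\mu(B_{i-1})\geq2^{k-1}\mu(B_i)$.

Suppose that $j$ blocks are skipped. As $\mu(B_0)=1$, we have
$0\geq-l-3(l-j)+(k-1)j$, and thus $j\leq4l/k$. The block diagonal matrix
$\overline\mP$ formed by $\mP^{(1)},\dotsc,\mP^{(l)}$ therefore has at least
\begin{align}
(1-4/k)(1-24/k^2)\,lb\geq(1-7/k)\,lb
\end{align}
rows. It is surjective on $B_l$: starting at the root, we can extend any word
of $B_{i-1}$ to a word of $B_i$ by a block that has any prescribed image under
$\mP^{(i)}$.

\emph{Step 3: Composition.} As before, we may assume that $m$ is large. Let $d$
be the largest even integer with $8d\leq m$, and assume by padding that $d$
divides $n$. Write $\theta=\theta(R)$, and let $k$ be the largest power of two
with $b=k^4\leq R_0/(5\theta^d)$. Put $l=\lfloor Rn/b\rfloor$, so that
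$l\geq5\theta^dn-1$. Lemma~\ref{lem:hash} gives a matrix $\mM_0$ with
$lb=Rn-o(n)$ rows and
\begin{align}
\mu(\mM_0V)\geq2^{-(4\theta^d+o(1))n}\geq2^{-l}
\end{align}
for large $n$. Apply Step~2 to $B_l=\mM_0V$ and put $\mM=\overline\mP\mM_0$.
This matrix is surjective on $V$, and its row and column weights are at most
$8d\leq m$. The loss of rate is at most $7/k+o(1)$, and
$1/k=O(\theta^{d/4})=O(\theta^{m/32})$.
\end{proof}

\begin{theorem}\label{theo:dnc}
For every DNC with a finite alphabet and positive symbol weights, there are
constants $K,c>0$ such that for all $m\geq1$
\begin{align}
\comb-Ke^{-cm}\leq\rate_m\leq\comb.
\end{align}
The lower bound is achieved by non-adaptive decoders in which each symbol is
read by at most $m$ message bits. The constants depend only on $\comb$, the
alphabet size, and the smallest symbol weight.
\end{theorem}
\begin{proof}
We may assume $\comb>0$. Let $\omega_0$ be the smallest symbol weight, and let
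$\nu\to\infty$ along a sequence with $(\log|A_\nu|)/\nu\to\comb$. The strings
in $A_\nu$ have length at most $\nu/\omega_0$. Some length $n\leq\nu/\omega_0$
is therefore shared by $2^{\comb\nu-o(\nu)}$ of them, and $n\to\infty$.

Represent the symbols by distinct binary words of length
$t=2\lceil\log|\Sigma|\rceil$. The chosen strings become a subset of
$\F^{tn}$, whose rate eventually lies in $[R_0,1/2]$ with
$R_0=\comb\omega_0/(2t)\leq1/4$. For $m\geq t$, apply Theorem~\ref{theo:ldpc}
with $\lfloor m/t\rfloor$ in place of $m$. Each message bit reads at most $m$
symbols, and each symbol is read by at most $m$ message bits. The loss per unit
weight is at most
\begin{align}
K(t/\omega_0)\,\theta(R_0)^{\lfloor m/t\rfloor/32}+o(1).
\end{align}
The case $m<t$ is covered by enlarging the constant.
\end{proof}

\section{CONCLUSIONS}
Approaching capacity with a local decoder does not require a regular
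constraint. For binary constraints of capacity $h(p)$ with $0<p<1/2$, the
worst-case price of reading $m$ symbols per message bit is $(1-2p)^{2m}$ up to
a factor of order $m$, and parity checks achieve the same exponent as arbitrary
adaptive decoders. Theorems~\ref{theo:sets} and~\ref{theo:ldpc} use only the
size of the set of admissible words, so they apply equally to constraints on
arrays. It remains open whether the factor $1/m$ in the lower bound can be
removed, whether the optimal exponent can be reached with error propagation
polynomial in $m$, and for which non-regular constraints these codes can be
found and encoded efficiently.

\end{document}
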